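# THE COST OF EXCHANGEABILITY FOR PARTITION PRIORS IN GAUSSIAN DECONVOLUTION ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition priors are often placed on latent variables that are observed only with noise. Dicker and Jensen (2008) suggested that the uniform process, which gives up exchangeability in order to remove the "rich-get-richer" property, might be preferable to the Dirichlet process in this situation. We prove such an advantage, and show that it requires the loss of exchangeability. Our setting is that of latent variables in $[-1,1]$, a fixed uniform base measure, and Gaussian noise of known variance.

If the true latent log density has Hölder smoothness $s>0$, the uniform process posterior recovers the latent distribution at the minimax Wasserstein rate $(\log\log n/\log n)^{s+1}$, without knowledge of $s$, using clusters of size $O(\sqrt n)$. If the log density is a polynomial, the error is at most a negative power of $n$.

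In contrast, fix any exchangeable prior on partitions of the positive integers. Let the true latent density be positive, nonconstant and Lipschitz, with its minimum outside a Lebesgue null set determined by the prior. Then the posterior is either inconsistent or, for every $\epsilon>0$ and along a subsequence, creates a cluster of at least $n/(\log n)^{2+\epsilon}$ observations, although the true latent values have no ties. The exponent 2 is sharp. Consequently, no such prior attains the minimax rate for any $s>1$.

**Keywords:** Deconvolution, Exchangeability, Posterior Contraction, Random Partitions, Uniform Process

## 1 Introduction

Many hierarchical models contain a large number of latent variables $X_1,\dots,X_n$, each measured with error. A standard nonparametric strategy is to partition these variables at random and give each cluster a common value drawn from a base measure $\nu$. The partition is usually generated by the Dirichlet process or the Pitman-Yor process. These partitions are exchangeable, so their structure is described by the following theorem of Kingman (1978); see also Pitman (1996).

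**Theorem 1.1.** *Give the clusters of an exchangeable random partition of $\{1,2,\dots\}$ independent values from a non-atomic law $\nu$, and let $X_i$ be the value of the cluster containing $i$. Then $X_1,X_2,\dots$ is distributed as a conditionally i.i.d. sample from*

$$F=\sum_{j\ge1}p_j\delta_{\zeta_j}+\Big(1-\sum_{j\ge1}p_j\Big)\nu, \tag{1}$$

*where the weights $p_1\ge p_2\ge\dots\ge0$ are random with sum at most one, and the $\zeta_j$ are i.i.d. from $\nu$, independently of the weights.*

Every exchangeable cluster is therefore a singleton or contains a positive fraction of the sample. Dicker and Jensen (2008) studied an alternative, the uniform process of Qin *et al.* (2003), in which all existing clusters are equally attractive. They showed that its expected number of clusters is asymptotic to $\sqrt{2\theta n}$ and that it is not exchangeable. They closed by suggesting that its reluctance to form large clusters could help when many variables are observed with substantial noise. Wallach *et al.* (2010) found an empirical advantage in document clustering.

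Later theory has clarified what exchangeability implies for the prior. Lee and Sang (2022) showed that infinitely exchangeable partitions of product form never favour balanced clusters. Work on microclustering has constructed priors with sublinear cluster sizes (Betancourt *et al.*, 2016; Di Benedetto *et al.*, 2021). These results do not settle the statistical issue. An exchangeable prior with a random concentration parameter gives positive probability to arbitrarily small weights, and one might expect the data to select them when they are needed. This leaves two questions:

1. Does the uniform process provably improve posterior inference from noisy data?
2. If the data are themselves exchangeable, can an exchangeable partition prior give the same improvement?

We show that the answers are yes and no, respectively, for the recovery of a smooth positive latent density on an interval under Gaussian noise.

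The closest earlier results concern deconvolution. Nguyen (2013) obtained logarithmic Wasserstein rates for Dirichlet process mixtures of Gaussians. Wu and Yang (2020) showed that $\log\log n/\log n$ is the minimax rate over all distributions on a bounded interval, and Meister (2007) studied smooth densities with compact support. Bayesian adaptation to smoothness has been achieved by making the latent distribution itself a smooth kernel mixture (Sarkar *et al.*, 2013; Donnet *et al.*, 2018; Rousseau and Scricciolo, 2024). In those models the latent variables are never tied. Results on the posterior partition, such as Miller and Harrison (2014) and Ascolani (2026), mainly concern data from a finite mixture. We know of no earlier contraction rate for the uniform process, and no earlier lower bound on contraction that covers all exchangeable partition priors.

Section 2 describes the model. Section 3 compares the posteriors under the Dirichlet, Pitman-Yor and uniform processes. Section 4 treats general exchangeable priors, and Section 5 discusses the scope of the results. Proofs are in the appendices.

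## 2 Prediction Rules and Noisy Observations

### 2.1 Partition priors

Let $I=[-1,1]$ and let $\nu$ be the uniform distribution on $I$. A *partition prior* is the law of a random partition of $\{1,2,\dots\}$. Equivalently, it is a prediction rule that does not depend on the final sample size. The clusters receive values $\xi_1,\xi_2,\dots$, i.i.d. from $\nu$ and independent of the partition, and $X_i$ is the value of the cluster containing $i$. We write $\Pi$ for the resulting joint law.

Suppose that the first $n$ variables form $K_n$ clusters of sizes $N_1,\dots,N_{K_n}$, and fix $\theta>0$. The Pitman-Yor rule with $0\le\alpha<1$ is

$$\Pi(\text{join cluster }k\mid X_1,\dots,X_n)=\frac{N_k-\alpha}{n+\theta},\qquad \Pi(\text{new cluster}\mid X_1,\dots,X_n)=\frac{\theta+\alpha K_n}{n+\theta}. \tag{2}$$

The Dirichlet process is the case $\alpha=0$. The uniform rule is

$$\Pi(\text{join cluster }k\mid X_1,\dots,X_n)=\frac1{K_n+\theta},\qquad \Pi(\text{new cluster}\mid X_1,\dots,X_n)=\frac{\theta}{K_n+\theta}. \tag{3}$$

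### 2.2 Posterior summaries

Given the latent variables, the observations are modelled as independent with $Y_i\sim N(X_i,\sigma^2)$, where $\sigma>0$ is known. Let $\phi$ be the $N(0,\sigma^2)$ density and put $f_G(y)=\int\phi(y-x)\,G(dx)$.

We assume that the data are in fact i.i.d. from $f_G$, for a distribution $G$ on $I$. When it exists, $g=dG/d\nu$ is called the density of $G$. We write $\mathbb P_G$ for the joint law of the data and one draw from the posterior. Thus $\mathbb P_G(A)=\mathrm E_G\,\Pi(A\mid Y_1,\dots,Y_n)$ for any event $A$ concerning the latent variables.

We study the empirical distribution of the latent variables and two summaries of the cluster sizes:

$$F_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad N_{\max}=\max_kN_k,\qquad S_n=\sum_{k=1}^{K_n}\Big(\frac{N_k}n\Big)^2. \tag{4}$$

Here $S_n$ is the fraction of ordered pairs placed in the same cluster, and $S_n\le N_{\max}/n$. If $G$ has a density, the true latent values are distinct, so all ties are artefacts of the prior.

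Accuracy is measured by the Wasserstein distance $W(F,G)=\sup_h|F(h)-G(h)|$, where $F(h)=\int h\,dF$ and $h$ ranges over 1-Lipschitz functions. The posterior is *consistent* at $G$ if $W(F_n,G)\to0$ in $\mathbb P_G$-probability. It *contracts at rate* $\delta_n$ if $\mathbb P_G(W(F_n,G)\le C\delta_n)\to1$ for some $C$.

Transporting mass $w$ from $G$ to a single point costs at least $w^2/(2\sup g)$. Large clusters therefore limit accuracy:

$$W(F_n,G)\ge\frac{S_n}{2\sup g}. \tag{5}$$

## 3 Asymptotic Behaviour of the Posterior

### 3.1 The Dirichlet process and Pitman-Yor prediction rules

These two priors have very different numbers of clusters, but their posteriors obey the same lower bound.

**Theorem 3.1.** *Let $g$ be positive, nonconstant and Lipschitz on $I$. Under the rule (2), for every $\epsilon>0$,*

$$\mathbb P_G\Big(S_n\ge(\log n)^{-2-\epsilon}\ \text{ and }\ W(F_n,G)\ge(\log n)^{-2-\epsilon}\Big)\to1 .$$

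The proof is in Appendix D.

### 3.2 The uniform prediction rule

Let $\mathcal P_m$ be the polynomials of degree at most $m$, and let $\|\cdot\|_\infty$ be the supremum norm on $I$. Define

$$e_m(\psi)=\min_{P\in\mathcal P_m}\|\psi-P\|_\infty,\qquad m_n=\Big\lfloor\frac{\log n}{100\log\log n}\Big\rfloor .$$

**Theorem 3.2.** *Fix $R>0$. Under the uniform rule (3), there is a constant $C=C(R,\theta,\sigma)$ such that*

$$\mathbb P_G\Big(W(F_n,G)\le C\,\frac{e_{m_n}(\log g)}{m_n}+n^{-1/25}\ \text{ and }\ N_{\max}\le C\sqrt n\Big)\to1,$$

*uniformly over all $G$ with $\|\log g\|_\infty\le R$. In addition, $\mathbb P_G(W(F_n,G)\le C/m_n)\to1$ uniformly over all distributions $G$ on $I$.*

The second assertion matches the worst-case minimax rate of Wu and Yang (2020, Theorem 5 and Proposition 8). The first shows that the posterior also exploits smoothness. Let $\mathcal G^s(R)$ be the set of distributions whose log density has Hölder norm $\|\log g\|_{C^s(I)}\le R$.

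**Corollary 3.3.**

*(a) For every $s,R>0$, the uniform process posterior contracts at rate $(\log\log n/\log n)^{s+1}$, uniformly over $\mathcal G^s(R)$.*

*(b) This rate is minimax. There is $c>0$ such that every sequence of possibly randomized estimators $\hat G_n$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{G\in\mathcal G^s(R)}\mathbb P_G\Big(W(\hat G_n,G)\ge c\Big(\frac{\log\log n}{\log n}\Big)^{s+1}\Big)\ge\frac12 .$$

*(c) If $\log g$ is a polynomial, as for a truncated normal distribution, the uniform process posterior contracts at rate $n^{-1/25}$.*

Both results are proved in Appendix B. The mechanism is as follows. The uniform process keeps about $\sqrt n$ clusters even after the data are seen. Arranging that many cluster values to follow a distribution $F$ costs about $\sqrt n\,\mathrm{KL}(F,\nu)$ in log prior probability. The data determine the first $m_n$ moments, and this entropy penalty fills in the rest smoothly. Entropy penalties are a classical form of regularization (Engl and Landl, 1993), and a single Gaussian prior can adapt in a severely ill-posed linear problem (Knapik *et al.*, 2013). Here the penalty is generated by the prediction rule itself.

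To summarize, consider a truncated normal latent distribution. The Dirichlet and Pitman-Yor posteriors contain a cluster of $n^{1-o(1)}$ observations and have at least logarithmic error. The uniform process posterior has clusters of size $O(\sqrt n)$ and polynomially small error.

## 4 Exchangeable Prediction Rules

One could try to repair the rule (2) with hyperpriors on $\theta$ and $\alpha$, or replace it by a Gibbs-type prior or a mixture of finite mixtures. The next theorem applies to all of these. It makes no assumption about the law of the weights in (1).

**Theorem 4.1.** *For every exchangeable partition prior there is a Lebesgue null set $\mathcal N\subset(0,1)$ with the following property. Suppose that $g$ is Lipschitz, that $\min g\in(0,1)\setminus\mathcal N$, and that the posterior is consistent at $G$. Then, for every $\epsilon>0$,*

$$\limsup_{n\to\infty}\ \mathbb P_G\big(S_n\ge(\log n)^{-2-\epsilon}\big)=1 .$$

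The condition $\min g\in(0,1)$ says exactly that $g$ is positive and nonconstant. The theorem is a posterior counterpart of Kingman's theorem: clusters of nearly linear size survive conditioning on noisy data.

**Corollary 4.2.** *Fix an exchangeable partition prior.*

*(a) If $g$ is Lipschitz and $\min g\in(0,1)\setminus\mathcal N$, the posterior does not contract at $G$ at rate $(\log n)^{-2-\epsilon}$ for any $\epsilon>0$.*

*(b) This applies to $g_\beta(x)\propto e^{\beta x}$ for almost every $\beta>0$.*

*(c) The posterior does not attain the minimax rate on $\mathcal G^s(R)$ for any $s>1$ and $R>0$.*

*Proof.* Contraction implies consistency, so (a) follows from (5) and Theorem 4.1 with $\epsilon/2$. The map $\beta\mapsto\min g_\beta=2\beta/(e^{2\beta}-1)$ is a diffeomorphism from $(0,\infty)$ onto $(0,1)$, which gives (b). For (c), take $\epsilon<s-1$ and note that $\mathcal G^s(R)$ contains the distribution with density $g_\beta$ for all small $\beta$. ∎

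The proof of Theorem 4.1, in Appendix D, rests on the fact that the same law of the weights serves every sample size. If the posterior uses very small weights at one sample size, those weights must have some prior mass. They can then fit a slightly flatter density at a vastly larger sample size, where the posterior has no reason to pay for much smaller weights. Iterating this comparison gives a contradiction.

The exponent 2 in Theorem 4.1 cannot be reduced. Consider the exchangeable prior that draws $K^*$ with $\Pi(K^*=k)=2^{-k}$ and sets $p_1=\dots=p_{K^*}=1/K^*$. It belongs to the balance-neutral family of Lee and Sang (2022).

**Theorem 4.3.** *Under this prior, if $\log g$ is bounded, the posterior is consistent at $G$, and for some $C$,*

$$\mathbb P_G\Big(S_n\le\frac{N_{\max}}n\le C\Big(\frac{\log\log n}{\log n}\Big)^2\Big)\to1 .$$

This is also proved in Appendix D.

## 5 Discussion

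The lack of exchangeability of the uniform process is usually treated as a defect to be corrected or tolerated. In the model studied here, it is necessary for optimal inference, even though the data are i.i.d. A partition prior that attains the minimax rate at any one smoothness level $s>1$ cannot be exchangeable. The uniform process attains it at every level, for any fixed $\theta$.

The conclusions have definite limits. The negative results use a bounded interval and a fixed base measure. They do not cover priors that change with $n$ or learn the base measure, and they concern posterior draws rather than the posterior mean. We have not determined whether the null set in Theorem 4.1 can be removed, or whether exchangeable priors can be optimal for $0<s\le1$. We claim no advantage for the uniform process when the truth is a finite mixture. Finally, the results are asymptotic. The constants $1/100$ and $1/25$ were chosen for convenience and give no guidance at moderate sample sizes.

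## A Preliminary Results

Constants $C,c>0$ may change from line to line. They may depend on $\sigma$, the parameters of the prediction rule, and the stated bounds on $g$, but not on $n$. Asymptotic statements are for sufficiently large $n$. We write $\|\cdot\|_1$ for the norm of $L^1(I,dx)$ and $|\cdot|$ for the Euclidean norm.

### A.1 Polynomials

We use the classical inequalities of Markov, Nikolskii and Bernstein (DeVore and Lorentz, 1993; Ditzian and Totik, 1987). For $m\ge1$ and $P\in\mathcal P_m$,

$$\|P'\|_\infty\le m^2\|P\|_\infty,\qquad \|P\|_\infty\le Cm^2\|P\|_1,\qquad \int_I\Big(\sqrt{1-x^2}+\frac1m\Big)|P'(x)|\,dx\le Cm\|P\|_1 . \tag{6}$$

The last of these implies $\|P'\|_1\le Cm^2\|P\|_1$. Expansion in Chebyshev polynomials shows that the absolute values of the coefficients of $P$ sum to at most $C^m\|P\|_\infty$. Jackson's theorem gives $e_m(h)\le C/m$ for 1-Lipschitz $h$, and $e_m(\psi)\le C_s\|\psi\|_{C^s}m^{-s}$.

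Put $d_m(F,G)=\sup\{|F(P)-G(P)|:P\in\mathcal P_m,\ \|P\|_\infty\le1\}$. By Jackson's theorem,

$$W(F,G)\le C\big(m^{-1}+d_m(F,G)\big). \tag{7}$$

### A.2 The Gaussian kernel

For $x,x'\in I$,

$$|\log\phi(y-x)-\log\phi(y-x')|\le C(1+|y|). \tag{8}$$

Let $\phi_*(y)=\min_{x\in I}\phi(y-x)$ and $\mathcal H=L^2(dy/\phi_*(y))$. The minimum is attained at $x=\pm1$. A Gaussian integral then shows that $z\mapsto\phi(\cdot-z)$ is an entire $\mathcal H$-valued function with norm at most $Ce^{C|z|^2}$. In particular, it is bounded and Lipschitz on $I$. By Cauchy's estimate on $|z|=\sqrt j$, its $j$-th Taylor coefficient has norm at most $(C/j)^{j/2}$ for $j\ge1$. Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(f_G,f_F)^{1/2}\le\|f_F-f_G\|_{\mathcal H}\le C\,d_m(F,G)+(C/m)^{m/2}. \tag{9}$$

### A.3 From the prior to the posterior

We use the testing and prior mass framework of Ghosal *et al.* (2000). Put

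$$\Lambda=\prod_{i=1}^n\frac{\phi(Y_i-X_i)}{f_G(Y_i)},\qquad D_n=\mathrm E_\Pi\Lambda .$$

Since $\mathrm E_G\Lambda=1$ for each fixed latent vector, every event $A$ concerning the prior variables satisfies

$$\mathbb P_G(A,\ D_n\ge e^{-\rho})\le e^\rho\,\Pi(A). \tag{10}$$

Let $\omega$ be any collection of prior variables, with prior law $\Pi_\omega$, and let $q_\omega$ be the density of the data given $\omega$. For any two densities, $\mathrm E_q|\log(q/q')|\le\mathrm{KL}(q,q')+2$. Jensen's and Markov's inequalities therefore give, for any law $\Gamma$ of $\omega$ and any $\rho>0$,

$$\mathbb P_G(D_n<e^{-\rho})\le\frac1\rho\Big(\mathrm{KL}(\Gamma,\Pi_\omega)+\int\mathrm{KL}(f_G^{\otimes n},q_\omega)\,\Gamma(d\omega)+2\Big). \tag{11}$$

**Lemma A.1.** *For a fixed set $J\subset\{1,\dots,n\}$, let $A_J$ be the event that*

$$\Big|\sum_{i\in J}\big(P(X_i)-G(P)\big)\Big|>n^{0.8}\quad\text{for some }P\in\mathcal P_{m_n}\text{ with }\|P\|_\infty\le1 .$$

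*Then $\mathbb P_G(A_J,\ D_n\ge\exp(-n^{0.55}))\to0$, uniformly in $J$, $G$ and the partition prior.*

*Proof.* We have $C^{m_n}=n^{o(1)}$. So on $A_J$ there is $j\in\{1,\dots,m_n\}$ with $|\sum_{i\in J}(X_i^j-G(x^j))|>n^{0.795}$.

Let $Z$ be standard normal. The Hermite polynomial $\mathrm E(y+\sqrt{-1}\,\sigma Z)^j$ is unbiased for $x^j$ under $N(x,\sigma^2)$, and its modulus is at most $(|y|+\sigma\sqrt j)^j$. Let $u_j(y)$ be this polynomial multiplied by $1\{|y|\le\log n\}$. Then $|u_j|\le(2\log n)^{m_n}\le n^{0.011}$. By the Cauchy-Schwarz inequality and the normal tail bound, the bias of $u_j$ is at most $1/n$ for all $x\in I$.

Let $\Omega$ be the event that $|\sum_{i\in J}(u_j(Y_i)-G(x^j))|\le n^{0.795}/2$ for all $1\le j\le m_n$. Hoeffding's inequality gives $\mathbb P_G(\Omega^c)\le\exp(-n^{0.56})$. It gives the same bound for the probability of $\Omega$ when the data are generated from any fixed latent vector in $A_J$. Hence $\mathrm E_G[1_\Omega\,\mathrm E_\Pi(\Lambda1_{A_J})]\le\exp(-n^{0.56})$, and the probability in the lemma is at most $(1+\exp(n^{0.55}))\exp(-n^{0.56})$. ∎

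Outside $A_{\{1,\dots,n\}}$ we have

$$d_{m_n}(F_n,G)\le n^{-0.2},\qquad W(F_n,G)\le C/m_n . \tag{12}$$

## B Proofs of Theorem 3.2 and Corollary 3.3

Throughout this appendix the prior is (3). We call $(K_1,\dots,K_n)$ the *path*. Let $T_k$ be the index of the observation that founds cluster $k$, and put $\bar F_k=k^{-1}\sum_{j\le k}\delta_{\xi_j}$. Given the path and the cluster values, the non-founders are independent, with $X_i\sim\bar F_{K_i}$. We use $\mathrm E_\Pi K_n\le C\sqrt n$, which follows from Theorem 3.1 of Dicker and Jensen (2008).

### B.1 A prior estimate

**Lemma B.1.** *For every $A>0$ there is $C$ such that, with prior probability at least $1-e^{-A\sqrt n}$,*

$$K_{\lfloor n/2\rfloor}\ge\sqrt n/C,\qquad K_n\le C\sqrt n,\qquad N_{\max}\le C\sqrt n. \tag{13}$$

*Proof.* While there are fewer than $\sqrt n/C$ clusters, each step founds one with probability at least $C\theta/(2\sqrt n)$. Once there are at least $\sqrt n$ clusters, this probability is at most $\theta/\sqrt n$. Binomial Chernoff bounds give the first two inequalities.

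After cluster $k$ is founded, consider only the steps that either join it or found a new cluster. Each is a founding step with probability $\theta/(1+\theta)$, independently of the past. If $K_n\le C\sqrt n$ and $N_k>C'\sqrt n$, at most $C\sqrt n$ of the first $\lfloor C'\sqrt n\rfloor$ such steps are founding steps. Take $C'$ large, apply the Chernoff bound, and sum over $k\le n$. ∎

### B.2 A change of measure

Assume $\|\log g\|_\infty\le R$, and put

$$\psi=\log g,\qquad H=G(\psi)\in[0,R],\qquad Z_n=\mathrm E_\Pi e^{-HK_n},\qquad V=\sum_{k\le K_n}(\psi(\xi_k)-H).$$

Jensen's inequality gives $Z_n\ge e^{-C\sqrt n}$. Define $\tilde\Pi$ by reweighting the law of the partition of $\{1,\dots,n\}$ by $e^{-HK_n}/Z_n$ and drawing the cluster values i.i.d. from $G$. Write $\tilde{\mathrm E}$ for its expectation. Then

$$d\Pi=Z_ne^{-V}\,d\tilde\Pi. \tag{14}$$

The constant $Z_n$ will cancel from the posterior, so we never need its value.

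Under $\tilde\Pi$ the path is a Markov chain. When there are $k$ clusters, its probability of founding another lies in

$$\Big[\frac{e^{-R}\theta}{k+\theta},\ \frac{\theta}{k+\theta}\Big]. \tag{15}$$

To see this, let $h_i(k)$ be the expectation of $e^{-HK_n}$ for the prior chain started from $k$ at time $i$. Chains started from $k$ and $k+1$ and driven by the same uniform variables always differ by 0 or 1. Hence $\chi=h_{i+1}(k+1)/h_{i+1}(k)$ lies in $[e^{-H},1]$. The reweighting changes the founding probability from $q=\theta/(k+\theta)$ to $q\chi/(q\chi+1-q)$, which proves (15).

Let $\tau_k=\#\{i\le n:K_i=k\}$. From (15),

$$\tilde{\mathrm E}K_n\le C\sqrt n,\qquad \tilde{\mathrm E}\tau_k\le Ck,\qquad \sum_k\frac{\tilde{\mathrm E}\tau_k}k\le C\sqrt n. \tag{16}$$

For the last bound, split the sum at $k=\sqrt n$ and use $\sum_k\tau_k=n$. The same bounds hold under $\Pi$.

### B.3 The marginal likelihood

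The key step is to bound $D_n/Z_n$ from below with an exponent of smaller order than $\sqrt n$.

**Lemma B.2.** *Uniformly over $\|\log g\|_\infty\le R$, we have $\mathbb P_G(D_n\ge Z_n\exp(-n^{0.4}))\to1$.*

*Proof.* Write $G(dx\mid y)=\phi(y-x)G(dx)/f_G(y)$, and put

$$U=\sum_{i\text{ not a founder}}\log\frac{f_G(Y_i)}{f_{\bar F_{K_i}}(Y_i)}.$$

Using (14) and averaging over the choices of the non-founders, we obtain

$$\frac{D_n}{Z_n}=\tilde{\mathrm E}_{\rm path}\int e^{-V-U}\prod_{k\le K_n}G(d\xi_k\mid Y_{T_k}). \tag{17}$$

Applying Jensen's inequality directly would lose a term of order $\sqrt n$. We first steer the cluster values, in the spirit of the control representations of Dupuis and Ellis (1997).

Let $M=\lceil n^{1/18}\rceil$. Divide $I$ into $M$ intervals, called cells, each of $G$-probability $1/M$ and hence of length at most $C/M$. Given the path and the data, draw $\xi_k$ successively from

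$$(1-M^{-2})\,G(\cdot\mid Y_{T_k})+M^{-2}\,G(\cdot\mid\text{cell }c_k). \tag{18}$$

Here $c_k$ is the first cell containing the fewest of $\xi_1,\dots,\xi_{k-1}$.

Let $\mathcal K$ be the Kullback-Leibler divergence of this law from the product measure in (17). Let $\mathrm E^*$ denote expectation over a $\tilde\Pi$-path, independent data from $f_G^{\otimes n}$, and values drawn by (18). Jensen's inequality gives

$$-\log(D_n/Z_n)\le\mathrm E^*(\mathcal K+|V|+|U|\mid Y_1,\dots,Y_n).$$

Since $7/18<0.4$, Markov's inequality reduces the lemma to

$$\mathrm E^*(\mathcal K+|V|+|U|)\le Cn^{7/18}\log n. \tag{19}$$

*The term $\mathcal K$.* By convexity and (8), step $k$ contributes at most $M^{-2}(\log M+C(1+|Y_{T_k}|))$. Thus $\mathrm E^*\mathcal K\le CM^{-2}\sqrt n\log n$.

*The term $V$.* Given the path, $Y_{T_k}$ has density $f_G$ and is independent of $\xi_1,\dots,\xi_{k-1}$. After the data are integrated out, the conditional law of $\xi_k$ given its predecessors is therefore

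$$(1-M^{-2})\,G+M^{-2}\,G(\cdot\mid\text{cell }c_k). \tag{20}$$

We may regard the values as an initial segment of an infinite sequence following (20), independent of the path and of the non-founders' data. Then $V$ is a martingale with bounded increments, plus a drift of at most $2RM^{-2}$ per step. Hence $\mathrm E^*|V|\le C(n^{1/4}+M^{-2}\sqrt n)$.

*The term $U$.* Let $z_k\in\mathbb R^M$ be the vector of cell counts of $\xi_1,\dots,\xi_k$, with $k/M$ subtracted from each coordinate. Its coordinates sum to zero, so the smallest is at most $-|z_k|/M$. Also $|z_{k+1}-z_k|\le1$. By (20),

$$\mathrm E^*(\langle z_k,z_{k+1}-z_k\rangle\mid z_k)\le-|z_k|/M^3 .$$

The Hessian of $|z|^3$ has norm $6|z|$, so Taylor's formula gives

$$\mathrm E^*(|z_{k+1}|^3-|z_k|^3\mid z_k)\le-3|z_k|^2/M^3+3|z_k|+3\le-|z_k|^2/M^3+5M^3 .$$

Summing yields $\sum_{j\le k}\mathrm E^*|z_j|^2\le5(k+1)M^6$. Summation by parts then gives

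$$\sum_{k\le n}\frac{\mathrm E^*|z_k|^2}{k}\le CM^6\log n. \tag{21}$$

Given their cells, the $\xi_j$ are independent, each following $G$ conditioned on its cell. Recall that $x\mapsto\phi(\cdot-x)$ is bounded and Lipschitz into $\mathcal H$. Separating the conditional variance from the conditional mean gives

$$\mathrm E^*\|f_{\bar F_k}-f_G\|_{\mathcal H}^2\le\frac C{kM^2}+\frac{CM\,\mathrm E^*|z_k|^2}{k^2}.$$

By (9), (16) and (21),

$$\mathrm E^*|U|\le2+\sum_{k\le n}\tilde{\mathrm E}\tau_k\ \mathrm E^*\|f_{\bar F_k}-f_G\|^2_{\mathcal H}\le C(M^{-2}\sqrt n+M^7\log n).$$

Both $M^{-2}\sqrt n$ and $M^7$ are of order $n^{7/18}$, so (19) follows. ∎

### B.4 Proof of Theorem 3.2

Write $m=m_n$ and $\varepsilon=e_m(\psi)\le R$. Let $P\in\mathcal P_m$ be a best approximation to $\psi$, so that $\|P\|_\infty\le2R$. Split $V=V_1+V_2$, where

$$V_1=K_n\big(\bar F_{K_n}(P)-G(P)\big)$$

and $V_2$ is the corresponding centred sum for $\psi-P$.

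*Step 1: the data control $V_1$.* Let $J$ consist of the last $\ell=\lceil n^{0.9}\rceil$ indices, and put $B=K_n-K_{n-\ell}$. Let $\mathcal A$ be the event that (13) holds, that neither $A_J$ nor $A_{\{1,\dots,n\}}$ occurs, and that

$$\Big|\sum_{i\in J\text{ not a founder}}\big(P(X_i)-\bar F_{K_i}(P)\big)\Big|\le n^{0.8}.$$

By Hoeffding's inequality, this last condition fails with prior probability at most $2\exp(-cn^{0.7})$. Lemma B.2 gives $D_n\ge e^{-C\sqrt n}$ with probability tending to one. Hence (10), Lemma A.1, and Lemma B.1 with $A$ large show that $\mathbb P_G(\mathcal A)\to1$ uniformly. This proves the assertion about $N_{\max}$.

For $i\in J$ we have $|\bar F_{K_i}(P)-\bar F_{K_n}(P)|\le4RB/K_n$, and $J$ contains $B$ founders. On $\mathcal A$, therefore,

$$\ell\,|\bar F_{K_n}(P)-G(P)|\le C(n^{0.8}+\ell B/K_n+B).$$

Multiplying by $K_n/\ell$ gives

$$|V_1|\le C(n^{0.4}+B)\quad\text{on }\mathcal A. \tag{22}$$

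On (13) we have $K_{n-\ell}\ge\sqrt n/C$. So for any fixed $a>0$, (15) gives

$$\tilde{\mathrm E}\big[e^{aB};\ (13)\text{ holds}\big]\le(1+C_a/\sqrt n)^\ell\le\exp(2C_an^{0.4}). \tag{23}$$

*Step 2: the prior controls the part of $F_n$ that the data do not.* For 1-Lipschitz $h$ with $h(0)=0$, let $P_h$ be its best approximation in $\mathcal P_m$. Put

$$\Delta=\sup_h|F_n(h-P_h)-G(h-P_h)|.$$

Each function $h-P_h$ is bounded by $C/m$. By (6), its Lipschitz constant is at most $Cm^2$.

Condition under $\tilde\Pi$ on a partition satisfying (13). The values are then i.i.d. from $G$, and $S_n\le C/\sqrt n$. Since $W$ is the $L^1$ distance between distribution functions, the conditional mean of $W(F_n,G)$ is at most $S_n^{1/2}$. The conditional mean of $\Delta$ is thus at most $Cm^2n^{-1/4}$.

Changing $\xi_k$ changes $\Delta$ by at most $CN_k/(nm)$. For $\delta=C_1\varepsilon+n^{-1/25}$, McDiarmid's inequality gives

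$$\tilde\Pi(\Delta>\delta/m\mid\text{partition})\le\exp(-c\delta^2\sqrt n),$$

where $c$ does not depend on $C_1\ge0$. Hoeffding's lemma gives

$$\tilde{\mathrm E}(e^{-2V_2}\mid\text{partition})\le\exp(2K_n\varepsilon^2).$$

Combine these two bounds by the Cauchy-Schwarz inequality, and then use (14), (22) and (23). For $C_1$ large,

$$\frac{\Pi(\mathcal A,\ \Delta>\delta/m)}{Z_n}=\tilde{\mathrm E}\big[e^{-V};\ \mathcal A,\ \Delta>\delta/m\big]\le\exp\Big(Cn^{0.4}+C\varepsilon^2\sqrt n-\frac c2\delta^2\sqrt n\Big)\le\exp(-c'n^{0.42}).$$

Lemma B.2 and (10) now show that $\mathbb P_G(\mathcal A,\ \Delta>\delta/m)\to0$ uniformly. On $\mathcal A\cap\{\Delta\le\delta/m\}$, (12) gives

$$W(F_n,G)\le\Delta+Cd_m(F_n,G)\le C_1\varepsilon/m+n^{-1/25}.$$

This proves the first assertion.

*Step 3: arbitrary $G$.* Divide $I$ into $n$ equal intervals, and form $G'$ by spreading the mass of $G$ uniformly within each. Then $dG'/d\nu\le n$ and $\|f_{G'}-f_G\|_{\mathcal H}\le C/n$.

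In (11), let $\omega$ consist of the path and $\xi_1,\dots,\xi_{K_n}$. Let $\Gamma$ keep the prior law of the path and draw the values i.i.d. from $G'$. The first term in (11) is at most $\mathrm E_\Pi K_n\log n$. The second is at most

$$C\,\mathrm E_\Pi K_n+C\sum_k\mathrm E_\Pi\tau_k\,(k^{-1}+n^{-2})\le C\sqrt n .$$

Thus $\mathbb P_G(D_n<\exp(-n^{0.55}))\to0$ uniformly in $G$. Lemma A.1 and (12) complete the proof. ∎

### B.5 Proof of Corollary 3.3

Part (a) follows from Theorem 3.2 and Jackson's theorem. Part (c) holds because $e_{m_n}(\log g)=0$ for large $n$.

For (b) we use Le Cam's two-point method with matched moments. Put $r=\lceil s\rceil+2$ and $M=\lceil2\log n/\log\log n\rceil$, and let

$$v(x)=(1-x^2)^{r-1/2}\cos(M\arccos x).$$

Differentiation gives $\|v^{(j)}\|_\infty\le CM^j$ for $j\le r-1$. By interpolation, $\|v'\|_{C^s}\le CM^{s+1}$. For small $c_0>0$, both $G_0=\nu$ and the distribution $G_1$ with density $1+c_0M^{-s-1}v'$ therefore lie in $\mathcal G^s(R)$. They satisfy

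$$W(G_0,G_1)=\tfrac12c_0M^{-s-1}\|v\|_1\ge cM^{-s-1}.$$

Integration by parts and the orthogonality of Chebyshev polynomials give $d_{M-2r}(G_0,G_1)=0$. By (9), $n\,\mathrm{KL}(f_{G_0},f_{G_1})\to0$, so the total variation distance between the two laws of the data tends to zero. Under one of these laws, any estimator has error at least $W(G_0,G_1)/2$ with probability at least $1/2-o(1)$. ∎

## C Matching Moments with Prescribed Weights

For weights $p$ as in (1), put

$$\|p\|^2=\sum_jp_j^2,\qquad t_L(p)=1-\sum_{j\le L}p_j .$$

Moment matching is the usual route to prior mass bounds for Gaussian mixtures (Ghosal and van der Vaart, 2001). Here we cannot choose the weights. Step 2 below adapts an idea from the theory of equal-weight quadrature: start with one node in each cell of a partition and move the nodes slightly (Bondarenko *et al.*, 2013; see also Kane, 2015, and Gilboa and Peled, 2017).

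**Lemma C.1.** *For every $R\ge1$ there are $c_*,C>0$ with the following property. Let $m\ge2$ and $L\ge1$ be integers, let $b\ge0$ and $0<\eta\le1$, and suppose that*

$$b+\eta\le g\le R,\qquad t_L(p)\le b,\qquad \|p\|^2\le\kappa:=\frac{c_*\eta^3}{m^2\log m}. \tag{24}$$

*Then $L\ge m^2/\eta$, and for $0<\tau\le1$ the random measure (1) satisfies*

$$\Pi(d_m(F,G)\le\tau\mid p)\ge\tau^m\exp(-CL\log L).$$

*Proof.* Since $\nu(g)=1$, we have $\sum_{j\le L}p_j\ge1-b\ge\eta$. The Cauchy-Schwarz inequality gives $L\ge\eta^2/\kappa\ge m^2/\eta$ when $c_*$ is small.

*Step 1: the atoms that are left random.* Put $\delta=4\kappa/\eta$ and $J=\{j\le L:0<p_j\le\delta\}$. Weights above $\delta$ have total mass at most $\eta/4$. Hence

$$F^0=F-\sum_{j\in J}p_j\delta_{\zeta_j}$$

has mass $t\le b+\eta/4$.

Let $\Phi(x)=(F^0-t\nu)[-1,x]$. Its variance is at most $\kappa(1-|x|)$, and $\Phi(x)/\nu(x,1]$ is a martingale in $x\in[-1,1)$. Doob's inequality and symmetry give

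$$\mathrm E\sup_{1-|x|\le u}\Phi(x)^2\le C\kappa u,\qquad 0<u\le1.$$

Summing over dyadic values of $u$ down to order $m^{-2}$ gives

$$\mathrm E\sup_x\frac{\Phi(x)^2}{1-|x|+m^{-2}}\le C\kappa\log m.$$

So, with probability at least $1/2$,

$$|\Phi(x)|\le C\sqrt{\kappa\log m}\,\big(\sqrt{1-x^2}+1/m\big)\quad\text{for all }x\in I.$$

Fix atoms $(\zeta_j)_{j\notin J}$ with this property. For small $c_*$, integration by parts and (6) give

$$|(F^0-t\nu)(P)|\le\tfrac\eta4\,\nu(|P|),\qquad P\in\mathcal P_m.$$

By the Hahn-Banach theorem, there is a function $q_0$ with $|q_0|\le\eta/4$ such that $(F^0-t\nu)(P)=\nu(q_0P)$ on $\mathcal P_m$. Put $q=g-t-q_0$. Then $\eta/2\le q\le R+1$ and $\nu(q)=\sum_{j\in J}p_j$. Moreover,

$$G(P)-F(P)=\nu(qP)-\sum_{j\in J}p_jP(\zeta_j),\qquad P\in\mathcal P_m. \tag{25}$$

*Step 2: an exact solution.* Put $r=c_1\eta/m^2$. We choose $c_1$ small depending on $R$, and then $c_*$ small depending on $c_1$.

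Cut $I$ into consecutive intervals $I_j$, $j\in J$, with $\nu(q1_{I_j})=p_j$. Their lengths are at most $4\delta/\eta\le r$. Pick $y_j\in I_j$, and let $z_j$ be the point of $[-1+2r,1-2r]$ nearest to $y_j$. Let

$$\mathcal B=\prod_{j\in J}[z_j-r,z_j+r].$$

For $Q\in\mathcal P_m$, let $O_j(Q)$ be the oscillation of $Q$ on the smallest interval containing $I_j$ and $[z_j-r,z_j+r]$. This interval lies within $4r$ of every point of $I_j$. By Fubini's theorem and (6),

$$\sum_{j\in J}p_jO_j(Q)\le Cr\|Q'\|_1\le Crm^2\|Q\|_1\le\tfrac\eta{16}\|Q\|_1. \tag{26}$$

Since $\nu(q|Q|)\ge\eta\|Q\|_1/4$, it follows that

$$\sum_{j\in J}p_j|Q(x_j)|\ge\tfrac\eta8\|Q\|_1\qquad\text{for all }x\in\mathcal B. \tag{27}$$

For $x\in\mathcal B$, define the residual $E_x(P)=\nu(qP)-\sum_{j\in J}p_jP(x_j)$. It vanishes on constants. Put

$$\|E_x\|=\sup\{|E_x(P)|:P\in\mathcal P_m,\ \|P'\|_1\le1\}.$$

By (27) and the Hahn-Banach theorem, there is a vector $u$ such that

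$$E_x(P)=\sum_{j\in J}p_ju_jP'(x_j)\ \text{ on }\mathcal P_m,\qquad\max_j|u_j|\le8\|E_x\|/\eta .$$

If $x+u\in\mathcal B$, the mean value theorem and (26) give $\|E_{x+u}\|\le\|E_x\|/2$.

We start this iteration at $z$. The indices with $z_j\ne y_j$ have total weight at most $Cr$. Hence

$$|E_z(P)|\le\delta\|P'\|_1+Cr^2\|P'\|_\infty\le(\delta+Cr^2m^2)\|P'\|_1\le\tfrac{\eta r}{16}\|P'\|_1 .$$

The total displacement in each coordinate is then at most $16\|E_z\|/\eta\le r$. So the iterates stay in $\mathcal B$ and converge to a point $x^*$ with $E_{x^*}=0$. Each coordinate of $x^*$ is at distance at least $r$ from $\pm1$.

*Step 3: the volume of approximate solutions.* Choose $P_1,\dots,P_m\in\mathcal P_m$ whose derivatives are orthonormal in $L^2(I,dx)$. Define $\Psi:I^J\to\mathbb R^m$ by $\Psi_l(x)=\sum_{j\in J}p_jP_l(x_j)$, and let $A$ be its Jacobian at $x^*$. For $\lambda\in\mathbb R^m$, apply (27) and (6) to $Q=\sum_l\lambda_lP_l'$ to obtain

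$$|A^{\mathsf T}\lambda|\ge L^{-1/2}\sum_{j\in J}p_j|Q(x_j^*)|\ge c\eta m^{-2}L^{-1/2}|\lambda| .$$

Since $L\ge m^2/\eta\ge4$, there is $a\ge1$, depending only on $R$, such that:

- all $m$ singular values of $A$ are at least $L^{-a}$;
- the first and second derivatives of $\Psi$ have norm at most $L^a$;
- $r\ge L^{-a}$.

Put $\varrho=L^{-2a}/4$ and let $A^+$ be the pseudoinverse of $A$. For each $w\in\ker A$ with $|w|\le\varrho$, the map

$$v\mapsto v-A^+\big(\Psi(x^*+w+v)-\Psi(x^*)\big)$$

is a contraction of the ball of radius $\varrho$ in $(\ker A)^\perp$ into itself. Its fixed point $v(w)$ satisfies $\Psi(x^*+w+v(w))=\Psi(x^*)$.

Now take $v\in(\ker A)^\perp$ with $|v-v(w)|\le\tau\varrho/2$. The point $x=x^*+w+v$ lies in $I^J$, and $|\Psi(x)-\Psi(x^*)|\le\tau/(8L)$. If $P\in\mathcal P_m$ and $\|P\|_\infty\le1$, then $P'$ has $L^2$ norm at most $2m^2\le2L$. By (25), placing the atoms $(\zeta_j)_{j\in J}$ at $x$ therefore gives $d_m(F,G)\le\tau$.

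By Fubini's theorem, these points have volume at least $\tau^m(\varrho/\sqrt L)^{|J|}$. Multiplying by the density $2^{-|J|}$ and by the probability $1/2$ from Step 1 proves the lemma. ∎

We apply the lemma with $m=\lceil\log n\rceil$ and $\tau=1/n$. Then $\tau^m\ge e^{-L}$. By (9), $d_m(F,G)\le\tau$ implies $\mathrm{KL}(f_G,f_F)\le1/n$.

Let $\mathcal S$ be a set of weight sequences satisfying (24) with common values of $b$, $\eta$ and $L$. In (11), take $\Gamma$ to be the prior of $(p,\zeta)$ conditioned on $\{p\in\mathcal S,\ d_m(F,G)\le\tau\}$. For every exchangeable prior, this gives

$$\mathbb P_G(D_n<e^{-\rho})\le\frac{-\log\Pi(p\in\mathcal S)+CL\log L}{\rho}. \tag{28}$$

## D Proofs of Theorems 3.1, 4.1 and 4.3

Throughout this appendix the prior is exchangeable, and a posterior draw includes the variables $(p,\zeta)$ in (1).

### D.1 Relating the partition to the weights

**Lemma D.1.**

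*(a) There is $C=C(\sigma)$ such that $\mathbb P_G(\|p\|^2>CS_n+n^{-1/2})\to0$, uniformly in $G$.*

*(b) Let $\mathcal E$ be the event that*

$$\sup_x|F_n[-1,x]-F[-1,x]|\le n^{-0.2},\qquad d_{m_n}(F,G)\le n^{-0.1},\qquad W(F,G)\le C/m_n.$$

*For a suitable $C$, we have $\mathbb P_G(\mathcal E^c,\ D_n\ge\exp(-n^{0.55}))\to0$, uniformly in $G$.*

*(c) If the posterior is consistent at $G$, then $W(F,G)\to0$ in $\mathbb P_G$-probability.*

*Proof.* (a) Given $(p,\zeta)$ and the data, the observations are allocated independently. Observation $i$ goes to atom $j$ with probability $p_j\phi(Y_i-\zeta_j)/f_F(Y_i)$. By (8), this is at least $cp_j$ when $|Y_i|\le1+\sigma$. With probability tending to one, at least half the observations satisfy this bound.

There are at most $\sqrt n$ atoms with $p_j\ge n^{-1/2}$. By the Chernoff and union bounds, with probability tending to one each of them receives at least $cnp_j/4$ observations. The remaining atoms contribute at most $n^{-1/2}$ to $\|p\|^2$.

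(b) By the Dvoretzky-Kiefer-Wolfowitz inequality, the first condition fails with prior probability at most $2\exp(-2n^{0.6})$, so (10) applies. The other two conditions follow from Lemma A.1, the bound $d_m(F,F_n)\le m^2W(F,F_n)$, and (7).

(c) Given $F$ and the data, the $X_i$ are independent with laws $F(dx\mid Y_i)=\phi(Y_i-x)F(dx)/f_F(Y_i)$. Define

$$\mathcal TF=\int F(\cdot\mid y)f_G(y)\,dy .$$

For continuous $h$, the quantity $F(h\mid y)$ is bounded, and it is continuous in $F$ on the compact space of distributions on $I$. The uniform law of large numbers and Chebyshev's inequality show that $F_n(h)-\mathcal TF(h)\to0$ in $\mathbb P_G$-probability. Consistency thus implies $\mathcal TF\to G$ in probability. Since $\mathcal T$ is continuous on a compact space, it suffices to show that $\mathcal TF=G$ forces $F=G$.

Suppose $\mathcal TF=G$. Put $v=f_G/f_F$ and $w(x)=\int\phi(y-x)v(y)\,dy$, so that $dG=w\,dF$. By (8), $\log v$ grows at most linearly and $\log w$ is bounded. The two laws

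$$\pi_F=F(dx\mid y)f_G(y)\,dy,\qquad\pi_G=G(dx\mid y)f_G(y)\,dy$$

have the same marginals, and $\log(d\pi_F/d\pi_G)=\log v(y)-\log w(x)$. Hence $\mathrm{KL}(\pi_F,\pi_G)=-\mathrm{KL}(\pi_G,\pi_F)$, and both are zero. So $v(y)=w(x)$ almost everywhere, $w$ is constant, and $F=G$. ∎

The next lemma says that $F$ is unlikely to reproduce the minimum of $g$ if too much of its mass lies in small weights.

**Lemma D.2.** *Let $g$ have Lipschitz constant at most $R\ge1$ and minimum $a$. There is $c_2=c_2(R)>0$ such that, for $0<\eta\le1$ and $L\ge1$,*

$$\Pi\big(W(F,G)\le c_2\eta^3,\ t_L(p)>a+\eta\big)\le\exp(-c_2\eta^4L).$$

*Proof.* Let $x_0$ minimize $g$, and put $h(x)=(\eta/(4R)-|x-x_0|)_+$. Then $\nu(h)\ge c\eta^2$ and $G(h)\le(a+\eta/4)\nu(h)$. For small $c_2$, the bound on $W$ implies $F(h)\le(a+\eta/2)\nu(h)$.

Condition on $p$ with $t_L(p)>a+\eta$, and remove the first $L$ atoms from $F$. The integral of $h$ against what remains is at most $F(h)$, and its mean exceeds $(a+\eta)\nu(h)$. It is a constant plus a sum of independent terms with ranges $p_j\eta/(4R)$, $j>L$. Since $\sum_{j>L}p_j^2\le1/L$, Hoeffding's inequality gives the result. ∎

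### D.2 Proof of Theorem 3.1

Let $a=\min g\in(0,1)$. In Lemma C.1 take $b=\eta=a/2$ and $m=\lceil\log n\rceil$, and put $L=\lceil(2/\kappa)\log(1/\kappa)\rceil$. Then $L=(\log n)^{2+o(1)}$.

The weights of the rule (2) are the ranked values of $B_j\prod_{i<j}(1-B_i)$, with independent $B_j\sim\mathrm{Beta}(1-\alpha,\theta+j\alpha)$ (Pitman and Yor, 1997). Suppose that $B_j\in[\kappa/2,\kappa]$ for all $j\le L$. The mass remaining after $L$ steps is then at most $\kappa$, and every weight is at most $\kappa$. Hence (24) holds.

Each of these $L$ conditions has probability at least $c\kappa(1-\kappa)^{\theta+L\alpha}\ge\kappa^C$. Their intersection therefore has probability at least $\exp(-CL\log L)$. By (28), $\mathbb P_G(D_n\ge e^{-\rho})\to1$ for

$$\rho=L(\log L)^2=(\log n)^{2+o(1)}.$$

Lemma D.1(b) now gives $W(F,G)\to0$ in probability. Apply Lemma D.2 with $\eta'=(1-a)/2$ and $L'=\lceil2\rho/(c_2\eta'^4)\rceil$. Together with (10), it shows that $t_{L'}(p)\le(1+a)/2$ with probability tending to one. On this event,

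$$\|p\|^2\ge\frac{(1-a)^2}{4L'}=(\log n)^{-2-o(1)}.$$

Lemma D.1(a) and (5) finish the proof. ∎

### D.3 Proof of Theorem 4.1

Fix rational $\epsilon,\gamma\in(0,1)$ and positive integers $R$ and $n_*\ge2$. Let $\mathcal U$ be the set of $a\in(0,1-\gamma]$ for which some $G$ has all of the following properties:

- its density has minimum $a$, and has supremum and Lipschitz constant at most $R$;
- the posterior is consistent at $G$;
- for all $n\ge n_*$,

$$\mathbb P_G\big(S_n<(\log n)^{-2-\epsilon}\big)\ge5\gamma. \tag{29}$$

It suffices to show that $\mathcal U$ is null, since $\mathcal N$ can then be taken as the countable union of these sets. Suppose instead that $\mathcal U$ has outer measure $u>0$. Constants below may depend on $u,\epsilon,\gamma,R$, but not on $k$ or $n_0$.

*Step 1: a sequence of true distributions.* The outer measure of $\mathcal U\cap(0,x]$ is a nondecreasing 1-Lipschitz function of $x$. Choose $x_0<x_1<\cdots$ at which it equals $u(1-2^{-j})$. Each interval $(x_j,x_{j+1}]$ meets $\mathcal U$ and has length at least $u2^{-j-1}$. Pick $a_k\in\mathcal U\cap(x_{2k},x_{2k+1}]$ and a corresponding distribution $G_k$. With $\eta_k=u4^{-k}/8$,

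$$a_k+2\eta_k\le a_{k+1}\le1-\gamma. \tag{30}$$

*Step 2: a sequence of sample sizes.* For a large integer $n_0\ge n_*$, put

$$\lambda_k=(\log n_0)^{(1+\epsilon/4)^k},\qquad n_k=\lceil e^{\lambda_k}\rceil .$$

For a large constant $C_2$, chosen before $n_0$, define recursively

$$\rho_0=C_2n_0,\qquad L_k=\Big\lceil\frac{2\rho_k}{c_2\eta_k^4}\Big\rceil,\qquad\rho_{k+1}=C_2L_k\log L_k .$$

Then $\log\rho_{k+1}\le\log\rho_k+\log\log\rho_k+C(k+1)$. If $n_0$ is large, induction gives

$$\log\rho_k\le2(1+\epsilon/8)^k\log n_0. \tag{31}$$

By increasing $n_0$, we may also assume that $\rho_k\le n_k^{0.55}$ for all $k\ge1$, and that $e^{-\rho_k}\le\gamma$ for all $k\ge0$.

Write $\mathbb P_k$ for $\mathbb P_{G_k}$ at sample size $n_k$. By (29) and Lemma D.1(a), there is $C_3$ such that, for large $n_0$ and all $k$,

$$\mathbb P_k\big(\|p\|^2\le C_3\lambda_k^{-2-\epsilon}\big)\ge4\gamma. \tag{32}$$

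Define

$$\mathcal S_k=\big\{p:\ \|p\|^2\le C_3\lambda_k^{-2-\epsilon},\ \ t_{L_k}(p)\le a_k+\eta_k\big\}.$$

*Step 3: induction.* We claim that, if $n_0$ is large enough, then for every $k\ge0$,

$$\mathbb P_k(D_{n_k}<e^{-\rho_k})\le\gamma, \tag{33}$$

$$\Pi(p\in\mathcal S_k)\ge\gamma e^{-\rho_k}. \tag{34}$$

For $k=0$, (8) gives $\log D_{n_0}\ge-C\sum_i(1+|Y_i|)$. Markov's inequality proves (33) when $C_2$ is large.

Next we show that (33) implies (34). For all $k$,

$$\mathbb P_k\big(W(F,G_k)>c_2\eta_k^3,\ D_{n_k}\ge e^{-\rho_k}\big)\le\gamma. \tag{35}$$

For $k=0$ this follows from Lemma D.1(c). For $k\ge1$ it follows from Lemma D.1(b), because $\inf_km_{n_k}\eta_k^3\to\infty$ as $n_0\to\infty$. Also, Lemma D.2 and (10) give

$$\mathbb P_k\big(W(F,G_k)\le c_2\eta_k^3,\ t_{L_k}(p)>a_k+\eta_k,\ D_{n_k}\ge e^{-\rho_k}\big)\le e^{-\rho_k}\le\gamma. \tag{36}$$

Subtracting (33), (35) and (36) from (32) leaves

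$$\mathbb P_k(p\in\mathcal S_k,\ D_{n_k}\ge e^{-\rho_k})\ge\gamma.$$

By (10), this implies (34).

Finally we show that (34) implies (33) for $k+1$. Put $m=\lceil\log n_{k+1}\rceil$, so that $m^2\log m\le C\lambda_k^{2+\epsilon/2}\log\lambda_k$. If $n_0$ is large, then for all $k$,

$$C_3\lambda_k^{-2-\epsilon}\le\frac{c_*\eta_k^3}{m^2\log m}.$$

By (30), every $p\in\mathcal S_k$ therefore satisfies (24) for the distribution $G_{k+1}$, with $b=a_k+\eta_k$, $\eta=\eta_k$ and $L=L_k$. Now (28) and (34) give

$$\mathbb P_{k+1}(D_{n_{k+1}}<e^{-\rho_{k+1}})\le\frac{\rho_k+\log(1/\gamma)+CL_k\log L_k}{C_2L_k\log L_k}\le\gamma$$

for large $C_2$. This completes the induction.

*Step 4: the contradiction.* By (34), each $\mathcal S_k$ is nonempty. By (30), any $p\in\mathcal S_k$ has $\sum_{j\le L_k}p_j\ge\gamma$. The Cauchy-Schwarz inequality gives

$$\gamma^2\le C_3L_k\lambda_k^{-2-\epsilon}\qquad\text{for all }k .$$

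Keep $n_0$ fixed and let $k\to\infty$. By (31), $\log L_k=O((1+\epsilon/8)^k)$, whereas $\log\lambda_k=(1+\epsilon/4)^k\log\log n_0$. The right-hand side tends to zero, which is a contradiction. ∎

### D.4 Proof of Theorem 4.3

In (11), let $\Gamma$ set $K^*=\lceil\sqrt n\rceil$ and draw the $K^*$ atoms i.i.d. from $G$. The first term is $O(\sqrt n)$ because $\log g$ is bounded. By (9), the second is at most $Cn/K^*=O(\sqrt n)$. Thus $D_n\ge\exp(-n^{0.55})$ with probability tending to one. Lemma A.1 gives consistency, and the event $\mathcal E$ of Lemma D.1(b) has probability tending to one.

It remains to show that $K^*\ge cm_n^2$ on $\mathcal E$. This is an approximate form of Bernstein's (1937) lower bound for equal-weight quadrature. Define the polynomial $Q_M$ of degree $3(M-1)$ by

$$Q_M(\cos t)=\Big(\frac{\sin(Mt/2)}{M\sin(t/2)}\Big)^6 .$$

For $0<t\le\pi$ it lies between 0 and $\min\{1,C(Mt)^{-6}\}$. Since $Q_M(1)=1$, (6) gives $Q_M(x)\ge1-9M^2(1-x)$. It follows that

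$$cM^{-2}\le G(Q_M)\le CM^{-2},\qquad G\big((1-x)Q_M\big)\le CM^{-4}.$$

On $\mathcal E$, the same bounds hold for $F$, with different constants, for all $M\le m_n/3$.

Taking $M=\lfloor m_n/3\rfloor$ shows that $F$ has an atom $x$ with $1-x\le Cm_n^{-2}$. For $M'=\lfloor c'm_n\rfloor$ with $c'$ small, $Q_{M'}(x)\ge1/2$. Hence

$$1/K^*\le2F(Q_{M'})\le Cm_n^{-2}.$$

Finally, on $\mathcal E$ we have $N_{\max}/n\le1/K^*+2n^{-0.2}$, which proves the theorem. ∎

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Bernstein, S. N. (1937). Sur les formules de quadrature de Cotes et Tchebycheff. *Comptes Rendus de l'Académie des Sciences de l'URSS* **14**, 323–326.

Betancourt, B., Zanella, G., Miller, J. W., Wallach, H., Zaidi, A., and Steorts, R. C. (2016). Flexible models for microclustering with application to entity resolution. In *Advances in Neural Information Processing Systems 29*.

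Bondarenko, A., Radchenko, D., and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Annals of Mathematics* **178**, 443–452.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Di Benedetto, G., Caron, F., and Teh, Y. W. (2021). Nonexchangeable random partition models for microclustering. *Annals of Statistics* **49**, 1931–1957.

Dicker, L. and Jensen, S. T. (2008). Prior distributions for partitions in Bayesian nonparametrics. arXiv:0801.0461, first version.

Ditzian, Z. and Totik, V. (1987). *Moduli of Smoothness*. Springer, New York.

Donnet, S., Rivoirard, V., Rousseau, J., and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* **24**, 231–256.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.

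Engl, H. W. and Landl, G. (1993). Convergence rates for maximum entropy regularization. *SIAM Journal on Numerical Analysis* **30**, 1509–1536.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* **28**, 500–531.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* **29**, 1233–1263.

Gilboa, S. and Peled, R. (2017). Chebyshev-type quadratures for doubling weights. *Constructive Approximation* **45**, 193–216.

Kane, D. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the American Mathematical Society* **367**, 6387–6414.

Kingman, J. F. C. (1978). The representation of partition structures. *Journal of the London Mathematical Society* **18**, 374–380.

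Knapik, B. T., van der Vaart, A. W., and van Zanten, J. H. (2013). Bayesian recovery of the initial condition for the heat equation. *Communications in Statistics: Theory and Methods* **42**, 1294–1313.

Lee, C. J. and Sang, H. (2022). Why the rich get richer? On the balancedness of random partition models. In *ICML 2022*.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* **16**, 63–76.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman-Yor process mixtures for the number of components. *Journal of Machine Learning Research* **15**, 3333–3370.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics* **41**, 370–400.

Pitman, J. (1996). Some developments of the Blackwell-MacQueen urn scheme. In *Statistics, Probability and Game Theory*, IMS Lecture Notes **30**, 245–267.

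Pitman, J. and Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. *Annals of Probability* **25**, 855–900.

Qin, Z. S., McCue, L. A., Thompson, W., Mayerhofer, L., Lawrence, C. E., and Liu, J. S. (2003). Identification of co-regulated genes through Bayesian clustering of predicted regulatory binding sites. *Nature Biotechnology* **21**, 435–439.

Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Annals of Statistics* **52**. arXiv:2309.15300.

Sarkar, A., Pati, D., Mallick, B. K., and Carroll, R. J. (2013). Adaptive posterior convergence rates in Bayesian density deconvolution with supersmooth errors. arXiv:1308.5427.

Wallach, H. M., Jensen, S. T., Dicker, L., and Heller, K. A. (2010). An alternative prior process for nonparametric Bayesian clustering. In *AISTATS 2010*.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* **48**, 1981–2007. Numbering as in arXiv:1807.07237.
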